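# Entanglement generation from secrecy over compound quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when entanglement can be generated over a compound quantum channel without channel state information (CSI). For a compact set of finite-dimensional channels, we show that the entanglement generating capacity is positive if and only if two other capacities are positive: the entanglement generating capacity with CSI at the encoder, and the secrecy capacity without CSI against a wiretapper who holds the whole environment. For every fixed finite number $T\ge2$ of channel states, we also determine which values the three capacities can take together. After division by the logarithm of the input dimension, the closure of the set of triples $(q,c,p)\in[0,1]^3$, in the above order, is given exactly by $2p-1\le q\le\min\{c,p\}$ and $Tq(1+c-p)\ge pc$.

## I. INTRODUCTION

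A compound quantum channel is a set $(N_t)_{t\in\theta}$ of quantum channels, one of which is used throughout the transmission. The users know the set but not the index $t$, which is called the channel state. If the sender is told $t$, we speak of CSI at the encoder. Giving the environment of each channel to a wiretapper turns the same set into a compound wiretap channel.

Boche, Cai, Cai, and Deppe [3] studied three capacities of this model: the entanglement generating capacity $Q$ without CSI, its counterpart $Q_{CSI}$ with CSI at the encoder, and the secrecy capacity $C_S$ without CSI. Multi-letter formulas are known for all three [2–4]. Following Devetak [6], the authors of [3] convert secrecy codes built from ensembles of pure states into entanglement generating codes. We ask how much entanglement an *arbitrary* secrecy code guarantees.

We always have $Q\le\min\{Q_{CSI},C_S\}$, and neither quantity on the right is enough by itself. There are single channels with $C_S>0$ and $Q=0$ [10]. On the other hand, let the input be two qubits, and let $N_t$ deliver only the $t$-th one. Then $Q_{CSI}=1$, while $Q=0$ by no-cloning. In this example $C_S$ vanishes too. We show that this is forced: channel uncertainty can destroy all entanglement generation only by destroying all secrecy.

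Our results are the following. The input dimension is $d$, and the wiretapper always holds the whole environment.

* For a compact set of channels, $Q>0$ if and only if $Q_{CSI}>0$ and $C_S>0$. Equivalently, every two of the channels have a common code of positive rate.
* For $T<\infty$ channel states,
$$Q\ge 2C_S-\log d,\qquad T\,Q\,(Q_{CSI}+\log d-C_S)\ge C_S\,Q_{CSI}.$$
* For each fixed $T\ge2$, these bounds and $Q\le\min\{Q_{CSI},C_S\}$ are the only relations between the three capacities, up to terms $o(\log d)$.

The closest earlier results concern perfectly known channels. Leung, Li, Smith, and Smolin [14] proved $Q\ge2C_S-\log d$ for a single channel and gave channels which asymptotically attain it. Our examples contain a variant of their channel. Smith and Yard [17] obtained entanglement from a secrecy code by sending its purifying system, the shield, through a 50% erasure channel (see also [19]). We use their idea, but the compound channel supplies its own assisting channel: a code for $N_t$ delivers the shield whenever the state happens to be $t$. To pass from pairs of states to arbitrary sets, we use a code of the kind introduced for replicating quantum information in spacetime [7, 8]. Quantum secret sharing was related to compound channels in [13].

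Section II contains the definitions, and Section III collects the known coding theorems. In Section IV we characterize positivity, and in Section V we prove the lower bounds. Section VI gives the entropy inequality behind the converse. In Section VII we determine the region. Section VIII discusses the scope of the results.

## II. PRELIMINARIES

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. We write $S$ for the von Neumann entropy, $I(R\rangle B):=-S(R|B)$, and $\chi(X;B)$ for the Holevo quantity of an ensemble with label $X$. For disjoint, possibly trivial, systems we use duality and weak monotonicity:
$$S(R|Y)=-S(R|Y')\quad\text{if the state on }RYY'\text{ is pure},\tag{1}$$
$$S(R|Y)+S(R|Y')\ge0\quad\text{for every state}.\tag{2}$$
By the Alicki–Fannes inequality [1], if $\log\dim R=O(M)$, then a change of $o(1)$ in trace norm changes $S(R|Y)$ by $o(M)$, whatever the dimension of $Y$. For other standard facts we refer to [18].

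The channels $N_t$ have a common input $A$ of dimension $d\ge2$ and a common output space. We identify $\theta$ with the set of these channels. The outputs of $N_t$ and of a complementary channel $N_t^c$ are denoted by $B_t$ and $E_t$. We put $I_C(\rho,N):=S(N(\rho))-S(N^c(\rho))$.

An $(n,J_n)$ entanglement generating code consists of a state on $RA^n$ with $\dim R=J_n$ and a decoding channel on $B^n$. The **entanglement generating capacity** $Q=Q(\theta)$ is the largest asymptotic rate $\frac1n\log J_n$ for which the fidelity of the decoded state with a maximally entangled state tends to 1, uniformly in $t$. If the input state may depend on $t$, we obtain $Q_{CSI}$. We write $Q(N_t)$ for $Q(\{t\})$.

An $(n,J_n)$ secrecy code consists of states $\rho_1,\dots,\rho_{J_n}$ on $A^n$ and a measurement on $B^n$, all independent of $t$. The message $X$ is uniform. The **secrecy capacity** $C_S$ is the largest asymptotic rate for which the average error and $\chi(X;E_t^n)$ tend to 0, uniformly in $t$. For finite $\theta$, expurgation shows that the maximal error criterion of [3] gives the same number.

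## III. KNOWN CODING THEOREMS

Bjelaković, Boche, and Nötzel [2, Theorem 1] proved that for every set $\theta$,
$$Q=\lim_{n\to\infty}\frac1n\max_\rho\inf_{t\in\theta}I_C(\rho,N_t^{\otimes n}).\tag{3}$$
They also proved that $Q$ is the capacity for transmitting half of a maximally entangled state, with arbitrary channels as encoders. Every state on $RA^n$ arises from a purification of its marginal on $R$ by such an encoder. Applying (3) to the channels $N_t^{\otimes n}$ preceded by this encoder gives
$$nQ\ge\inf_{t}I(R\rangle B_t^n)\quad\text{for every pure or mixed state on }RA^n.\tag{4}$$
Clearly $Q_{CSI}\le\inf_tQ(N_t)$, and equality holds for finite $\theta$ [2, 3]. For a single channel, every rate below $Q(N_t)$ is achievable with vanishing error in the diamond norm [12].

For the secrecy capacity we have
$$C_S=\sup_n\frac1n\sup\Big(\inf_t\chi(X;B_t^n)-\sup_t\chi(X;E_t^n)\Big),\tag{5}$$
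where the inner supremum is over finite ensembles on $A^n$. Achievability is [3, Theorem 2] for finite $\theta$, and [4, Theorem 7] with trivial public message for arbitrary $\theta$. The converse is Fano's inequality.

A good entanglement transmission code has $S(R|B_t^n)=-\log J_n+o(n)$, so $I(R;E_t^n)=o(n)$ by (2). Measuring $R$ and using (5) gives $Q\le C_S$. Thus
$$Q\le\min\{Q_{CSI},C_S\}.\tag{6}$$

## IV. POSITIVITY OF THE ENTANGLEMENT GENERATING CAPACITY

In this section the set of channel states may be infinite.

**Theorem 1.** *For a compact set $\theta$ of channels, the following are equivalent.*

*(a) $Q>0$.*

*(b) $Q_{CSI}>0$ and $C_S>0$.*

*(c) $Q(N_t)>0$ for all $t$, and for all $s\ne t$ there are a system $F$ and a finite ensemble on $AF$ with $\chi(X;B_sF)>\chi(X;E_tF)$.*

*(d) $Q(\{s,t\})>0$ for all $s,t\in\theta$.*

We first show that auxiliary systems can be addressed to subsets of the channel states.

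**Lemma 1 (Addressing).** *Let $\psi$ be a state on $RA^nF_1\cdots F_L$, where $n\ge0$, and let $\theta_1,\dots,\theta_L\subset\theta$ satisfy $Q(\theta_l)>0$. Assume for each $l$ that $\theta_l$ has one element or that $\psi^{F_l}$ is maximally mixed. Let $F(t)$ consist of the systems $F_l$ with $t\in\theta_l$. Then*
$$Q(\theta)\Big(n+\sum_l\frac{S(F_l)}{Q(\theta_l)}\Big)\ge\inf_tI(R\rangle B_t^nF(t)).$$

*Proof.* Fix $\delta>0$ and take $M$ copies of $\psi$. Encode $F_l^M$ into a separate block of $\lceil M(S(F_l)/Q(\theta_l)+\delta)\rceil$ channel inputs.

If $\theta_l$ has one element, use Schumacher compression and a code with vanishing diamond norm error. Otherwise use an entanglement transmission code for $\theta_l$, padding $F_l^M$ with a maximally mixed ancilla so that it fills all but a vanishing fraction of the code space. In both cases, encoding, transmission, and decoding change any extension of $(\psi^{F_l})^{\otimes M}$ by $o(1)$ in trace norm, uniformly in $t\in\theta_l$.

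For a given $t$, decode the blocks with $t\in\theta_l$ and discard the other added blocks. By data processing and [1], the coherent information from $R^M$ to all outputs is at least $M\,I(R\rangle B_t^nF(t))-o(M)$, uniformly in $t$. Apply (4), and let $M\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 1.* By (6), (a) implies (b).

*1) From (b) to (c)*

We have $Q(N_t)\ge Q_{CSI}>0$. By (5), some ensemble on some $A^n$ satisfies $\chi(X;B_s^n)>\chi(X;E_t^n)$. Let $F_i$ be the result of applying $N_s$ to the inputs before position $i$ and $N_t^c$ to those after it. Then
$$\chi(X;B_s^n)-\chi(X;E_t^n)=\sum_{i=1}^n\big[\chi(X;B_{s,i}F_i)-\chi(X;E_{t,i}F_i)\big],$$
so one summand is positive. This is the tensorization argument of [9, Lemma 3.1].

*2) From (c) to (d)*

Let $s\ne t$, and purify the classical-quantum state on $XAF$ by a system $F'$. Put $a:=S(X|B_sF)$ and $b:=S(X|E_tF)$, so that $0\le a<b$. By (1),
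$$I(X\rangle B_sF)=-a,\qquad I(X\rangle B_tF')=b.$$
Add an independent pure state on $R'F''$ with $S(R')=(a+b)/2$. Set $R:=XR'$, $F_1:=FF''$, and $F_2:=F'$. Then
$$I(R\rangle B_sF_1)=I(R\rangle B_tF_2)=\tfrac12(b-a)>0.$$
Lemma 1, for the set $\{s,t\}$ with $\theta_1=\{s\}$ and $\theta_2=\{t\}$, gives $Q(\{s,t\})>0$.

*3) From (d) to (a)*

By (3), for each pair $(s,t)$ some state on some $A^n$ has positive coherent information for both channels. By continuity and (4), there are open neighborhoods $O$ of $s$ and $O'$ of $t$ with $Q(O\cup O')>0$. The sets $O\times O'$ cover the compact space $\theta\times\theta$. By the Lebesgue number lemma, $\theta$ is a union of nonempty sets $\theta_1,\dots,\theta_L$, with $L\ge2$, such that $Q(\theta_i\cup\theta_j)>0$ for all $i,j$.

As in [7, 8], we place a share on each edge of a complete graph. Let $\Gamma$ be the group of all $(x,(z_{ij})_{i<j})$ with entries in $\mathbb Z_L$ such that
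$$\sum_{j\ne i}z_{ij}=x\quad\text{for all }i,$$
where $z_{ji}:=-z_{ij}$. Let $\psi$ be the uniform superposition over $\Gamma$, with $x$ stored in $R$ and $z_{ij}$ in $F_{ij}$.

Fix $i$. Let $\gamma_i$ have $x=1$, $z_{ji}=1$ for all $j\ne i$, and zero on the other edges. Since $-(L-1)=1$ in $\mathbb Z_L$, we have $\gamma_i\in\Gamma$. Hence $\Gamma=\mathbb Z_L\gamma_i\oplus\Gamma_0$, where $\Gamma_0$ is the subgroup with $x=0$.

On the edges at $i$, apply the injective map
$$(z_{ij})_{j\ne i}\mapsto\big(y,(z_{ij}+y)_{j\ne i}\big),\qquad y:=\sum_{j\ne i}z_{ij}.$$
It turns $\psi$ into a maximally entangled state of $x$ and $y$, tensored with the uniform superposition over $\Gamma_0$. So the coherent information from $R$ to the edges at $i$ is $\log L$.

The marginal on $F_{ij}$ is diagonal, because the other coordinates determine $z_{ij}$. It is uniform, because $\psi$ is invariant under translation by $\gamma_i$. We may therefore use Lemma 1 with $n=0$, addressing $F_{ij}$ to $\theta_i\cup\theta_j$. This gives
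$$Q(\theta)\ge\Big(\sum_{i<j}\frac1{Q(\theta_i\cup\theta_j)}\Big)^{-1}>0.\qquad∎$$

**Remark 1.** The equivalence of (a) and (b) holds without compactness. By (5), $C_S$ does not change when $\theta$ is replaced by its closure, and $Q(N)$ is continuous in $N$ [15]. Hence (b) for $\theta$ implies (c) for its closure.

## V. ENTANGLEMENT GENERATING RATES FROM SECRECY CODES

From now on $\theta=\{1,\dots,T\}$.

**Theorem 2.** *Every compound channel with $T$ states and input dimension $d$ satisfies*
$$Q\ge2C_S-\log d,\tag{7}$$
$$T\,Q\,(Q_{CSI}+\log d-C_S)\ge C_S\,Q_{CSI}.\tag{8}$$
*More precisely, if $Q_{CSI}>0$, then*
$$Q\sum_{t=1}^T\Big(1+\frac{\log d-C_S}{Q(N_t)}\Big)\ge C_S.\tag{9}$$

*Proof.* Take a sequence of secrecy codes $\{\rho_x\}$ with $\log J_n=nC_S+o(n)$. For every $t$,
$$S(X|B_t^n)=o(n),\quad\chi(X;B_t^n)=nC_S+o(n),\quad\chi(X;E_t^n)=o(n).$$
Since $\chi(X;A^n)\ge\chi(X;B_t^n)$,
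$$S(A^n|X)\le n(\log d-C_S)+o(n).\tag{10}$$

*1) Keeping the shield*

For the average code word $\bar\rho$,
$$I_C(\bar\rho,N_t^{\otimes n})=\chi(X;B_t^n)-\chi(X;E_t^n)+\frac1{J_n}\sum_xI_C(\rho_x,N_t^{\otimes n}).$$
Now $I_C(\rho_x,N_t^{\otimes n})\ge-S(\rho_x)$, so (3) and (10) give (7).

*2) Building a small shield*

Write $\rho_x=\sum_{i=1}^{d^n}\lambda_{x,i}|e_{x,i}\rangle\langle e_{x,i}|$ with decreasing eigenvalues, so that $\lambda_{x,i}\le1/i$. Define
$$|\psi\rangle:=J_n^{-1/2}\sum_{x,i}\sqrt{\lambda_{x,i}}\;|x\rangle^R|e_{x,i}\rangle^{A^n}|i\rangle^F.$$
The marginal on $F$ is diagonal. Comparing it with the distribution proportional to $1/i$, and using (10), gives
$$S(F)\le\frac1{J_n}\sum_{x,i}\lambda_{x,i}\log i+\log(1+n\ln d)\le n(\log d-C_S)+o(n).$$

*3) Addressing the shields*

Dephasing $R$ cannot decrease $S(RB_t^n)$, so
$$I(R\rangle B_t^n)\ge-S(X|B_t^n)=-o(n).$$
Given $x$, the state on $B_t^nE_t^nF$ is pure. Hence $S(B_t^nF)\ge\chi(X;B_t^n)+S(E_t^n|X)$, and
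$$I(R\rangle B_t^nF)=S(B_t^nF)-S(E_t^n)\ge nC_S-o(n).$$
Apply Lemma 1 to $\psi^{\otimes T}$, addressing the $t$-th copy of $F$ to $\{t\}$. In every channel state, one copy contributes at least $nC_S-o(n)$, and each other copy contributes at least $-o(n)$. Dividing by $n$ gives (9). Finally, (8) follows from (9) if $Q_{CSI}>0$, and from $C_S\le\log d$ otherwise. ∎

## VI. RANDOM PAULI OPERATORS AND THE WIRETAPPER

To show that Theorem 2 is optimal, we need a channel whose secrecy becomes entanglement only at the price paid in its proof. This section gives the entropy inequality for such a channel.

Fix positive integers $\kappa,\mu$, and put $g:=\max\{\kappa-\mu,0\}$ and
$$(\alpha,\beta):=\begin{cases}(\kappa/\mu,\ 0)&\text{if }\kappa\le\mu,\\(2-\kappa/\mu,\ \kappa/\mu-1)&\text{if }\mu\le\kappa\le2\mu,\\(0,\ 1)&\text{if }\kappa\ge2\mu.\end{cases}$$
Let $G$ consist of $n$ registers of $\mu$ qubits each. Let $U=(U_{l,\xi})$, with $1\le l\le n$ and $\xi\in\{0,1\}^\kappa$, be a list of independent uniformly random $\mu$-qubit Pauli operators. For a word $x\in(\{0,1\}^\kappa)^n$, put $U_x:=\bigotimes_lU_{l,x_l}$.

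**Proposition 1.** *Let $X$ be a random word with any distribution $(p_x)$, independent of $U$. Let $\rho_x$ be any states on $GF$, where $F=ZZ'$. Write $\tilde G$ for the system $G$ after $U_X$ has been applied, and put*
$$e:=\tfrac12\big[S(G|ZX)+S(G|Z'X)\big].$$
*Then*
$$S(X|\tilde GFU)\le\alpha e+\beta S(G|FX)+n(g+1).\tag{11}$$

The quantity $e$ is of the kind that defines squashed entanglement [5]. In the proof we must control the partial traces over all subsets of registers at once. The next lemma does this. Its last step uses the method by which Lin, Kim, and Hsieh [16] proved an operator form of (2).

**Lemma 2.** *Let $G=G'G''$. Let $K$ on $GZ$ and $K'$ on $GZ'$ be contractions with $\mathrm{tr}_GKK^*\le a\,\mathrm I$ and $\mathrm{tr}_GK'K'^*\le a'\,\mathrm I$. Then for all operators $P,P'$ on $GZZ'$,*
$$\big|\mathrm{tr}\big[\mathrm{tr}_{G'}(KPK^*)\;\mathrm{tr}_{G'}(K'P'K'^*)\big]\big|\le\sqrt{aa'}\,\|P\|_2\|P'\|_2.$$

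*Proof.* Let $|i\rangle$ be an orthonormal basis of $G'$, and put $C_{ij}:=K^*|i\rangle\langle j|K'$. The trace equals $\mathrm{tr}[P\sum_{i,j}C_{ij}P'C_{ij}^*]$. It therefore suffices to show $\|\sum_{i,j}C_{ij}\otimes\overline{C_{ij}}\|\le\sqrt{aa'}$.

Removing the two contractions from the second tensor factor bounds this norm by
$$\Big\|\sum_{i,j}C_{ij}\otimes|i\rangle\langle j|\Big\|=\big\|K^*|\Omega\rangle\langle\Omega|K'\big\|,$$
where $|\Omega\rangle:=\sum_i|i\rangle^{G'}|i\rangle^{H}$ and $H$ is a copy of $G'$. For an orthonormal basis $|u\rangle$ of $G''$, define
$$K_u:=K^*|\Omega\rangle|u\rangle:\ Z\to GHZ,\qquad K_u':=K'^*|\Omega\rangle|u\rangle:\ Z'\to GHZ'.$$
As a map from $Z\otimes GHZ'$ to $GHZ\otimes Z'$,
$$K^*|\Omega\rangle\langle\Omega|K'=\sum_uK_u\otimes K_u'^*=\sum_u(\mathrm I\otimes K_u'^*)(K_u\otimes\mathrm I).$$
This is a row of operators times a column. Its norm is at most $\|\sum_uK_u'^*K_u'\|^{1/2}\|\sum_uK_u^*K_u\|^{1/2}$. The two sums are $\mathrm{tr}_GK'K'^*$ and $\mathrm{tr}_GKK^*$. ∎

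*Proof of Proposition 1.* Write $Y:=\tilde GFU$. We first treat $\kappa=\mu$ and $\kappa=2\mu$. In these cases (11) reads $S(X|Y)\le b+n$, with $b:=e$ and $b:=n\mu+S(G|FX)$, respectively.

*1) Typical projectors*

Fix $\delta>0$ and take $M$ independent copies. In steps 1–3, words have length $\nu:=nM$, and $p_x,\rho_x,U_x$ denote the corresponding products.

For a subsystem $W$ of $GF$, let $\Pi_x^W$ be the spectral projector of $\rho_x^W$ for the eigenvalues between $2^{-M(S(W|X)+\delta)}$ and $2^{-M(S(W|X)-\delta)}$. By the law of large numbers, $\sum_xp_x\mathrm{tr}(\rho_x\Pi_x^W)\to1$. For $W\in\{Z,Z',F\}$ and every $x$, the inequality $\Pi_x^{GW}\le2^{M(S(GW|X)+\delta)}\rho_x^{GW}$ gives
$$\mathrm{tr}_G\big(\Pi_x^W\Pi_x^{GW}\Pi_x^W\big)\le2^{M(S(G|WX)+2\delta)}\,\mathrm I.\tag{12}$$

If $\kappa=\mu$, put $K_x:=\Pi_x^Z\Pi_x^{GZ}$, $K_x':=\Pi_x^{Z'}\Pi_x^{GZ'}$, and
$$D_x:=K_x\Pi_x^{GF}K_x^*,\qquad\sigma_x:=K_x'\,\Pi_x^{GF}\rho_x\Pi_x^{GF}\,K_x'^*.$$
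If $\kappa=2\mu$, put $D_x:=\Pi_x^F\Pi_x^{GF}\Pi_x^F$ and $\sigma_x:=\rho_x$. In both cases $0\le D_x\le\mathrm I$, and the gentle measurement lemma gives
$$\sum_xp_x\|\sigma_x-\rho_x\|_1\to0,\qquad\sum_xp_x\mathrm{tr}(D_x\sigma_x)\to1.\tag{13}$$

*2) Confusing two words*

Let $J$ be the set of positions at which $x$ and $y$ differ. Up to a phase, $U_x^*U_y$ is a uniformly random Pauli operator on the registers in $J$ and the identity elsewhere. Therefore
$$\pi(x,y):=\mathbb E_U\,\mathrm{tr}\big[U_xD_xU_x^*\,U_y\sigma_yU_y^*\big]=2^{-\mu|J|}\,\mathrm{tr}\big[\mathrm{tr}_JD_x\;\mathrm{tr}_J\sigma_y\big].$$
We claim that
$$\pi(x,y)\le2^{-\kappa|J|}\,2^{M(b+3\delta)}.\tag{14}$$
For $\kappa=\mu$, this follows from Lemma 2, from (12), and from $\|\Pi_x^{GF}\|_2\,\|\Pi_y^{GF}\rho_y\Pi_y^{GF}\|_2\le2^{M\delta}$.

For $\kappa=2\mu$, it follows from (12) and $\mathrm{tr}_JD_x\le2^{\mu(\nu-|J|)}\,\mathrm I\otimes\mathrm{tr}_GD_x$. The latter is an instance of $P\le(\dim W)\,\mathrm I_W\otimes\mathrm{tr}_WP$, valid for all $P\ge0$.

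Since $\sum_x2^{-\kappa|J|}=(2-2^{-\kappa})^\nu$, (14) gives $\sum_x\pi(x,y)\le2^{M(b+n+3\delta)}$ for every $y$.

*3) The cases $\kappa=\mu$ and $\kappa=2\mu$*

Let $\omega$ be the state of $X^MY^M$ obtained by replacing each $\rho_x$ by $\sigma_x$ and normalizing. Consider the test which reads $x$ and $U$ and then applies $U_xD_xU_x^*$. By (13), it accepts $\omega$ with probability $1-o(1)$. By step 2, for large $M$ it accepts $2^{-\kappa\nu}\mathrm I\otimes\omega^{Y^M}$ with probability at most $2^{1-\kappa\nu+M(b+n+3\delta)}$.

Monotonicity of the relative entropy yields
$$\kappa\nu-S(X^M|Y^M)_\omega\ge(1-o(1))\big(\kappa\nu-M(b+n+3\delta)-1\big)-1.$$
By (13) and [1], $S(X^M|Y^M)_\omega=M\,S(X|Y)+o(M)$. Dividing by $M$ and letting $M\to\infty$ and then $\delta\to0$, we obtain $S(X|Y)\le b+n$.

*4) Other values of $\kappa$*

We return to one copy. If $\kappa<2\mu$, append $2\mu-\kappa$ independent uniform bits to every letter of $X$, leave $\rho_x$ unchanged, and enlarge the list $U$ accordingly. Let $X^{(i)}\in\{0,1\}^n$ collect the $i$-th bits of the letters. Put
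$$f(i):=S(X^{(\le i)}|X^{(>i)}Y),\qquad\Delta_i:=f(i)-f(i-1)=S(X^{(i)}|X^{(>i)}Y).$$
Given $X^{(>i)}$, we are in the setting of the proposition with $i$ bits per letter. Thus $f(\kappa)$ is the left side of (11). Averaging the result of step 3 gives
$$f(0)=0,\qquad f(\mu)\le e+n,\qquad f(2\mu)\le n\mu+S(G|FX)+n.\tag{15}$$
If $\kappa\ge2\mu$, then (11) follows from $\Delta_i\le n$.

If $\kappa<2\mu$, then for $i\le\kappa<j$,
$$\Delta_i\le S(X^{(i)}|X^{(\ge j)}Y)\le S(X^{(i)}\oplus X^{(j)}|X^{(>j)}Y)=\Delta_j.$$
For the equality, add bit $i$ to bit $j$ in every letter. This preserves the distribution of $X$ and the state $\rho_X$, and it only permutes the independent, identically distributed entries of $U$.

So every increment of $f$ up to $\kappa$ is at most every later increment. Hence $f(\kappa)$ lies below the chord of $f$ over any integer interval in $[0,2\mu]$ that contains $\kappa$. Taking $[0,\mu]$ or $[\mu,2\mu]$ and using (15) gives (11). ∎

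## VII. THE REGION OF THE THREE CAPACITIES

**Theorem 3.** *Fix $T\ge2$. Consider the triples $(Q,Q_{CSI},C_S)/\log d$ of all compound channels with $T$ states, over all finite input dimensions $d\ge2$ and all finite output dimensions. The closure of this set is*
$$\mathcal R_T:=\big\{(q,c,p)\in[0,1]^3:\ 2p-1\le q\le\min\{c,p\},\ \ Tq(1+c-p)\ge pc\big\}.$$

*Proof.* All triples lie in $\mathcal R_T$ by (6)–(8). We construct channels which approach any given point of it.

*1) Defining the channel*

Fix positive integers $\kappa,\mu,\eta,\varphi$, and let $g,\alpha,\beta$ be as in Section VI. The input space is a direct sum of $T+2$ subspaces, called modes. The channel $N_t$ measures the mode and announces it to the receiver and the environment. It then acts as follows.

* The *private mode* has $\kappa$ control qubits and $\mu$ target qubits. The channel draws independent uniform Pauli operators $U_\xi$, $\xi\in\{0,1\}^\kappa$, and applies $\sum_\xi|\xi\rangle\langle\xi|\otimes U_\xi$. The receiver gets the control, the environment gets the target, and both get the list $(U_\xi)$.
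* The *addressed mode* $s$, for $s=1,\dots,T$, has $\eta$ qubits. They go to the receiver if $s=t$, and to the environment otherwise.
* The *common mode* has $\varphi$ qubits, which go to the receiver.

Thus $d=2^{\kappa+\mu}+T2^\eta+2^\varphi$. Put
$$\Lambda:=\max\Big\{\varphi,\ g,\ \frac{\kappa\eta}{T(\eta+\mu)}\Big\}.$$
We will prove
$$\varphi\le Q\le\Lambda+1,\qquad\eta\le Q_{CSI}\le\max\{\varphi,g,\eta\}+1,\qquad\kappa\le C_S\le\max\{\varphi,\kappa\}.\tag{16}$$
The first two lower bounds are clear. For the third, send a basis state in the control and a maximally mixed state in the target.

*2) Bounding the coherent information*

Take any input state for $n$ uses. Both outputs are block diagonal in the string of modes, whose distribution does not depend on $t$. So the coherent information is the average of its values $I_t$ for fixed strings.

Fix a string with $n_0$ private, $n_1$ addressed, and $n_2$ common positions. Let $G$ collect the targets, and let $F_s$ collect the inputs in addressed mode $s$. Let $R$ consist of the common mode inputs and a purifying system. The input has the form
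$$\sum_x\sqrt{p_x}\,|x\rangle\,|\psi_x\rangle^{RGF_1\cdots F_T},$$
where $x$ is the word in the controls. Write $h(\cdot):=S(\cdot|X)$ for the entropies averaged over the pure states $\psi_x$. They satisfy (1) and (2). Let $F_{\bar t}$ consist of all $F_s$ with $s\ne t$.

Dephasing the controls shows that the receiver's entropy given $U$ is at most $n_2\varphi+S(X)+h(F_t)$. The environment's entropy given $U$ equals $S(X)+h(GF_{\bar t})-S(X|\tilde GF_{\bar t}U)$. Define
$$u_t:=-h(R|F_t),\qquad v_t:=-h(RG|F_t),\qquad w_t:=u_t+\tfrac12\min\big[h(G|Z)+h(G|Z')\big].$$
The minimum is over all divisions of the systems $F_s$, $s\ne t$, into two possibly empty groups $Z,Z'$. By purity, $u_t=h(F_t)-h(GF_{\bar t})$ and $v_t=u_t+h(G|F_{\bar t})$. Proposition 1 therefore gives
$$I_t\le n_2\varphi+n_0(g+1)+(1-\alpha-\beta)u_t+\alpha w_t+\beta v_t.\tag{17}$$

*3) Monogamy*

Let $u,v,w$ be the sums of $u_t,v_t,w_t$ over $t$. We claim that
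$$u\le0,\qquad v\le0,\qquad w\le\min\{n_0\mu,\,n_1\eta\},\qquad(T-2)w\le-v.\tag{18}$$
The first two follow by summing (2) over all pairs of states. For the others we use the chain rule, as in the monogamy proof of [11].

For any division $Z,Z'$ as above, (1) gives
$$2w_t\le\big[h(RG|Z)-h(RG|ZF_t)\big]-\big[2h(R|F_t)+h(R|GZ)+h(R|GZ')\big].\tag{19}$$
The second bracket is nonnegative by (2), and the first is at most $2h(F_t)$. Hence $w_t\le h(F_t)$ and $w\le n_1\eta$.

Next choose $Z=F_{<t}$ and $Z'=F_{>t}$, and sum (19) over $t$. The first brackets add up to $2h(RG)$. The second brackets add up to
$$\begin{aligned}2h(R|G)+\big[h(R|F_1)+h(R|F_T)\big]&+\sum_{t>1}\big[h(R|F_t)+h(R|GF_{<t})\big]\\&+\sum_{t<T}\big[h(R|F_t)+h(R|GF_{>t})\big],\end{aligned}$$
which is at least $2h(R|G)$ by (2). Hence $w\le h(G)\le n_0\mu$.

Finally fix $s\ne s'$. For $t\ne s,s'$, let $Z$ consist of $F_s$ and all $F_{t'}$ with $t'<t$ and $t'\ne s'$. Summing (19) without its second bracket gives
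$$2\sum_{t\ne s,s'}w_t\le h(RG|F_s)-h(RG|F_{\bar s'})=-v_s-v_{s'}.$$
The sum over all unordered pairs $\{s,s'\}$ is $(T-1)(T-2)w\le-(T-1)v$. This proves (18).

*4) Upper bounds for $Q_{CSI}$ and $Q$*

Each of $u_t,v_t,w_t$ is at most $h(F_t)\le n_1\eta$. Their weights in (17) are nonnegative and sum to 1. Hence $I_t\le n(\max\{\varphi,g,\eta\}+1)$, which proves the bound on $Q_{CSI}$.

Put $z:=\min\{n_0,\,n_1\eta/\mu\}$. We claim that
$$(1-\alpha-\beta)u+\alpha w+\beta v\le z\max\{\kappa-Tg,0\}.$$
If $w\le0$, the left side is nonpositive by (18). If $w>0$, it is at most $(\alpha-(T-2)\beta)w$, where $w\le\mu z$. The factor $\alpha-(T-2)\beta$ equals $(\kappa-Tg)/\mu$ when $\kappa\le2\mu$, and is nonpositive otherwise. This proves the claim.

Averaging (17) over $t$ now gives
$$\frac1T\sum_tI_t\le n_0+n_2\varphi+(n_0-z)g+z\max\{g,\kappa/T\}.$$
We have $\max\{g,\kappa/T\}\le\Lambda(1+\mu/\eta)$ and $z\mu/\eta\le n_1$. So the right side is at most $n(\Lambda+1)$. Averaging over mode strings and using (3), we obtain $Q\le\Lambda+1$.

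*5) Upper bound for $C_S$*

Take any ensemble on $A^n$, with label $X'$. Let $V$ be the announced classical data, and let $B_0$ collect the output controls and the common mode outputs. The joint state of $X'VB_0F_1\cdots F_T$ does not depend on $t$.

In state 1 the receiver holds $B_0F_1V$. In state 2 the wiretapper holds at least $F_1V$. Therefore
$$\chi(X';B_1^n)-\chi(X';E_2^n)\le S(B_0|F_1V)-S(B_0|F_1VX').$$
Add the same inequality with 1 and 2 exchanged. By (2), applied for each value of $VX'$, the sum is at most $2S(B_0|V)\le2n\max\{\varphi,\kappa\}$. With (5), this completes the proof of (16).

*6) Choosing the parameters*

Let $(q,c,p)\in\mathcal R_T$. Since $c\ge\max\{2p-1,0\}$, we have $1+c-p\ge\frac12$. For $\ell\in\mathbb N$, put
$$\kappa:=\lfloor p\ell\rfloor+1,\quad\mu:=\lfloor(1-p)\ell\rfloor+1,\quad\eta:=\lfloor c\ell\rfloor+1,\quad\varphi:=\lfloor q\ell\rfloor+1.$$
As $\ell\to\infty$, we have $\log d=\ell+O(1)$ and
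$$\frac\Lambda\ell\to\max\Big\{q,\ 2p-1,\ \frac{pc}{T(1+c-p)}\Big\}=q.$$
Likewise $\max\{\varphi,g,\eta\}/\ell\to c$ and $\max\{\varphi,\kappa\}/\ell\to p$. By (16), the normalized capacities converge to $(q,c,p)$. ∎

Theorem 1 has no quantitative form in which $Q$ grows with the other two capacities independently of the dimension.

**Corollary 1.** *For every $\ell\in\mathbb N$ there is a compound channel with two states such that $Q_{CSI}\ge\ell$, $C_S\ge\ell$, and $Q\le2$. The smallest possible value of $\log d$ is $\Theta(\ell^2)$ as $\ell\to\infty$.*

*Proof.* Use (16) with $\kappa=\eta=\ell$, $\mu=\ell^2$, and $\varphi=1$. Conversely, (8) and $Q_{CSI}\le\log d$ give $8\log d\ge\ell^2$ for any such channel. ∎

## VIII. FURTHER NOTES

For ensembles of pure states, the conversion in [3] turns one secret bit into one ebit. For general secrecy codes, (9) charges two prices. Each shield is useful in only one of the $T$ states, and it occupies up to $\log d-C_S$ qubits per channel use. Theorem 3 shows that, to leading order in $\log d$, the better of this scheme and (7) is all that can be guaranteed. For example, if $Q_{CSI}\sim\log d$ and $C_S\sim\frac12\log d$, then $Q\ge(1-o(1))\frac1{3T}\log d$, and the constant is optimal.

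The second condition in Theorem 1(c) says that $N_t^c$ is not completely less noisy than $N_s$ in the sense of [9]. As in the bound of [3], it compares the receiver in one state with the environment in another. It involves only one channel use, but we have no bound on the dimension of $F$, so we do not obtain a decision procedure.

Theorem 3 describes the closure over all dimensions. It does not determine the possible triples for a fixed $d$.
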